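# The Exact Local Asymptotic Minimax Risk of Set Estimation under the Mangasarian–Fromovitz Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito (2026) gives a lower bound on the Hausdorff risk of estimating a possibly non-convex set defined by moment restrictions. The bound requires linearly independent binding gradients and covers a restricted class of estimators. This paper determines the local asymptotic minimax risk itself, over all estimators, for smooth, mean-square continuous moment models that satisfy the weaker Mangasarian–Fromovitz condition. The risk is the value of a Gaussian game in which one estimates a family of polyhedra. The identity holds along the full sequence of sample sizes for analytic population restrictions, and along subsequences in general. The estimator behind the upper bound depends on the local neighborhood. If the noise is nondegenerate and no point has two isolated bases of binding restrictions, the value has a closed form. The sample analogue of the set then attains it for bounded continuous losses, under Donsker and continuity conditions. For non-singleton sets with nondegenerate noise, the Mangasarian–Fromovitz condition is also necessary for a root-$n$ local minimax rate. An example shows that the risk is in general not determined by the influence functions and the derivatives, of all orders, of the binding restrictions.

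**Keywords:** partial identification, Hausdorff distance, constraint qualification, local asymptotic minimax.
**JEL Classification Codes:** C13, C14, C44.

## 1. Introduction

How well can an identified set be estimated when some of its defining restrictions are tied, tangent or redundant? Existing efficiency theory excludes these cases. Kaido and Santos (2014) treat convex sets, and Ito (2026, Theorem 4.12) obtains a local asymptotic minimax lower bound without convexity. Both impose the linear independence constraint qualification (LICQ) on the binding gradients. Ito's theorem also assumes positive reach. It applies only to estimators that, to first order, move the true set along a tight sequence of continuous vector fields. For inequality models, Ito's Theorem 5.6 gives an estimator whose limit law matches the bound at the true distribution, but does not control its risk over a neighborhood.

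This paper replaces the lower bound by an identity for the minimax risk over all estimators. It drops positive reach and weakens LICQ to the Mangasarian–Fromovitz constraint qualification (MFCQ).

**Empirical relevance.** LICQ fails when two instruments give the same bound, when two boundaries touch, and when more restrictions meet at a point than there are parameters. MFCQ allows all three. At such ties the identified set need not respond linearly to the distribution of the data, and sample bounds are biased at first order. It is then unclear whether the sample analogue should be used.

**Theoretical framework.** I magnify the identified set by $\sqrt n$ around a moving point and record the limiting slack of every restriction. Each limit, called a frame, gives a polyhedron that depends on the local parameter. Under the smoothness conditions of Section 3 there are four results.

1. *Exact risk* (Theorem 4.2). Under MFCQ and mean-square continuity, the local asymptotic minimax risk for a continuous nondecreasing loss is the value of the Gaussian game of estimating all these polyhedra at once. This holds whenever the frames converge. They do for analytic restrictions, and always along subsequences.
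2. *Closed form* (Theorem 4.4). The value is an explicit Gaussian expectation if, in addition, the noise is nondegenerate and no point has two isolated bases. Both conditions are automatic under LICQ, so this result contains Ito's bound. They also allow any number of inequalities to be tied along a closed curve.
3. *Necessity* (Theorem 4.6). If MFCQ fails, the set is not a singleton and the noise is nondegenerate, then the root-$n$ local minimax risk is infinite for every unbounded loss.
4. *Attainment* (Theorem 5.1). In the closed-form case, under Donsker and continuity conditions, the sample analogue is locally asymptotically minimax for bounded continuous losses. Equalities are allowed.

The main step is geometric. Estimates chosen separately in each frame, with no compatibility between frames, can be replaced by one compact set that is asymptotically as accurate (Lemma B.4).

**1.1. Literature.** The closest work is Ito (2026), whose model and loss I adopt. Lemma A.1 below is essentially Lemma B.6 there, and my Lemma B.6 adapts the Bayesian argument of Lemma B.7 there. Chernozhukov et al. (2007) give Hausdorff rates for criterion-function estimators, and Kaido et al. (2022) relate the assumptions of that literature to constraint qualifications. Hausdorff limit laws are known for density level sets (Chen et al., 2017) and for solution sets of linear programs with an estimated right-hand side (Liu et al., 2023).

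A second strand studies nondifferentiable functionals. It includes Blumenthal and Cohen (1968) on the larger of two means, Hirano and Porter (2012) on the nonexistence of regular estimators, and Chernozhukov et al. (2013) on intersection bounds. Song (2014) and Fang (2014) study the local minimax risk of adjusted plug-in estimators, and Takatsu and Kuchibhotla (2024) give general lower bounds. The target here is a set, and the limiting action space has to be found before such a decision problem can be posed.

The passage to a limit experiment follows Le Cam (1972). The stability arguments are versions of those of Hoffman (1952) and Robinson (1976). Intersections of enlarged sets appear as extremal sets for Hausdorff problems in Ivanov et al. (2017). The removal of randomization is in the spirit of Dvoretzky et al. (1951), whose theorem Song (2014) also uses.

**1.2. Organization.** Section 2 gives an example, and Section 3 sets out the model. Section 4 states the efficiency results, and Section 5 treats the sample analogue. Section 6 discusses limitations. The proofs are in the appendices.

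## 2. Motivating example

Let $X\sim N(0,\mathrm{Id}_3)$ under the true distribution, and let $\Theta=[-2,2]^2$. Take $\varphi(x)=x^2$, or $\varphi(x)=e^{-1/x^2}$ with $\varphi(0)=0$. Consider the inequalities

$$
\tfrac12(\|\theta\|^2-1)-c_j\varphi(\theta_1)+\mathbb E_PX_j\le0,\qquad j=1,2,3, \tag{1}
$$

where $(c_1,c_2,c_3)=(0,1,c)$ and $c\in\{1,2\}$.

For both values of $c$ the identified set is the unit disc. The first inequality binds on the whole circle, and the other two bind only at $(0,\pm1)$. The two models have the same binding gradients and influence functions. With the second choice of $\varphi$, the binding restrictions even have the same derivatives of every order at the points where they bind.

Nevertheless, Proposition 5.2 shows that the local asymptotic minimax value of $n\,\mathbb E\,d_H^2$ is

$$
1+\frac2\pi\quad\text{if }c=1,\qquad\qquad 1+\frac{2\sqrt3}{\pi}\quad\text{if }c=2. \tag{2}
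$$

When $c=2$, a local perturbation can make each of the three inequalities form its own piece of the boundary. When $c=1$, the second and third cannot be separated in this way. An exact theory must therefore record which combinations of slacks occur near the boundary.

## 3. Modeling framework

**3.1. Problem settings.** The data are $n$ independent draws from $P$ on a Borel subset $\mathcal X$ of a Euclidean space. The parameter space $\Theta\subset\mathbb R^{d_\theta}$ is compact. A measurable function $m:\Theta\times\mathcal X\to\mathbb R^{d_m}$ and a function $q:\mathbb R^{d_m}\to\mathbb R^{d_q}$ are known.

Split $\{1,\dots,d_q\}$ into equalities $\mathcal J_1$ and inequalities $\mathcal J_2$. Write $y\preceq y'$ if $y_j=y_j'$ on $\mathcal J_1$ and $y_j\le y'_j$ on $\mathcal J_2$. With $m(\theta):=m(\theta,\cdot)$, define

$$
\Phi(\theta,P):=q(Pm(\theta)),\qquad \Theta_I(P):=\{\theta\in\Theta:\Phi(\theta,P)\preceq0\}.
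$$

Fix $P_0$, and put $\mu(\theta):=P_0m(\theta)$, $\Phi:=q\circ\mu$ and $\Theta_I:=\Theta_I(P_0)$. Let $L_0^2$ be the mean-zero subspace of $L^2(P_0)$. For $\vartheta\in\Theta_I$, the binding set, the Jacobian and the influence function are

$$
B(\vartheta):=\{j:\Phi_j(\vartheta)=0\},\quad G(\vartheta):=\nabla\Phi(\vartheta),\quad \psi_\vartheta:=\nabla q(\mu(\vartheta))\,(m(\vartheta)-\mu(\vartheta)).
$$

The rows of $G$ are denoted by $G_j$.

**Assumption 3.1** (Smoothness).

(i) $\emptyset\ne\Theta_I\subset\Theta^o$.

(ii) $\mu$ is defined and continuous on $\Theta$, and is $C^1$ near $\Theta_I$. The function $q$ is continuous, and is $C^1$ near $\mu(\Theta_I)$.

(iii) There is a dense linear subspace $\mathcal S\subset L_0^2$ of bounded functions such that $g_s(\theta):=P_0[m(\theta)s]$ is continuous on $\Theta$ for each $s\in\mathcal S$.

(iv) The map $\vartheta\mapsto m(\vartheta)$ is continuous from $\Theta_I$ into $L^2(P_0)$. The centered Gaussian process $D$ on $\Theta_I$ with covariance $P_0[\psi_\vartheta\psi_{\vartheta'}^\top]$ has a continuous version.

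For an index set $A$, let $\Lambda_A$ be the cone of $\lambda\in\mathbb R^{d_q}$ that vanish outside $A$ and are nonnegative on $\mathcal J_2$.

**Assumption 3.2** (MFCQ). For each $\vartheta\in\Theta_I$, the only $\lambda\in\Lambda_{B(\vartheta)}$ with $G(\vartheta)^\top\lambda=0$ is $\lambda=0$.

Equivalently, the equality gradients are linearly independent and some $w$ satisfies

$$
G_j(\vartheta)w=0\quad(j\in\mathcal J_1),\qquad G_j(\vartheta)w<0\quad(j\in B(\vartheta)\setminus\mathcal J_1). \tag{3}
$$

Assumption 4.9 of Ito (2026) implies both assumptions.

An estimator $T_n$ is any measurable map from the data to the nonempty compact subsets of $\Theta$. For a nondecreasing loss $l:[0,\infty)\to[0,\infty)$, its risk is

$$
\mathsf R_n(T_n,P):=\mathbb E_{P^n}\,l\big(\sqrt n\,d_H(T_n,\Theta_I(P))\big).
$$

Suprema over $P$ are always restricted to distributions whose identified set is defined, nonempty and compact. Let $\mathcal P_n(M)$ consist of the probability measures $dP_{n,s}:=(1+s/\sqrt n)\,dP_0$ with $s\in L_0^2$ and $\|s\|\le M$. The local minimax risk is

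$$
\mathsf R_n^*(M):=\inf_{T_n}\sup_{P\in\mathcal P_n(M)}\mathsf R_n(T_n,P).
$$

Ito (2026) uses *basic neighborhoods* $\mathcal N=\{P:|Pf_i-P_0f_i|<\epsilon_i,\ i\le k\}$ with $f_i\in L^1(P_0)$. For $s\in\mathcal S$, each of these contains $P_{n,s}$ for large $n$. Lower bounds along these paths therefore apply to both kinds of neighborhood.

**3.2. Frames and local polyhedra.** A score $s$ shifts the restrictions, to first order, by $h_s/\sqrt n$, where $h_s(\vartheta):=P_0[\psi_\vartheta s]$.

**Definition 3.3** (Frames). Consider the sequences

$$
\big(\theta_n,-\sqrt n\,\Phi(\theta_n)\big),\qquad\theta_n\in\Theta_I,
$$

in the compact space $\Theta_I\times[0,\infty]^{d_q}$. Let $\mathcal F^-$ be the set of their limits and $\mathcal F^+\supset\mathcal F^-$ the set of their subsequential limits. The elements of $\mathcal F^+$ are *frames*. The frames *converge* if $\mathcal F^-=\mathcal F^+$.

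**Proposition 3.4.** *Under Assumption 3.1, the frames converge if $\Phi$ is real-analytic near $\Theta_I$. In general, every subsequence of sample sizes has a further subsequence along which they converge.*

*Proof.* See Appendix B.1. □

For a frame $f=(\vartheta,\sigma)$ and bounded $h,h':\Theta_I\to\mathbb R^{d_q}$, define

$$
C_f(h):=\{v\in\mathbb R^{d_\theta}:G(\vartheta)v+h(\vartheta)\preceq\sigma\},\qquad
\rho^\pm(h,h'):=\sup_{f\in\mathcal F^\pm}d_H\big(C_f(h),C_f(h')\big).
$$

Without LICQ, $\rho^\pm(h,h')$ need not be a function of $h-h'$.

Let $\mathcal I(\vartheta)$ be the family of sets $A$ with $\mathcal J_1\subset A\subset B(\vartheta)$ whose rows $G_j(\vartheta)$, $j\in A$, are linearly independent. Its maximal members are the *bases* at $\vartheta$. Define the seminorms

$$
|h|_{\vartheta,A}:=\sup\{|\lambda^\top h(\vartheta)|:\lambda\in\Lambda_A,\ \|G(\vartheta)^\top\lambda\|\le1\},\qquad
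\|h\|_*:=\sup_{\vartheta\in\Theta_I}\max_{A\in\mathcal I(\vartheta)}|h|_{\vartheta,A}.
$$

Under LICQ the only basis is $B(\vartheta)$, and the normal cone is $G(\vartheta)^\top\Lambda_{B(\vartheta)}$. In that case $\|D\|_*$ is the variable $\|V\|_\perp$ of Ito's Theorem 4.12.

## 4. Efficiency bounds for the identified set

**4.1. Limit experiment.** Let $S\subset\mathcal S$ be finite and nonempty. Its span is a Euclidean space under the $L^2(P_0)$ inner product; let $Z$ be standard normal in this space. Nature chooses $s\in S$. The statistician observes $s+Z$ and an independent uniform variable $U$, and reports one closed set for each frame. The error is the largest Hausdorff error over the frames. It is convenient to identify an action with its vector of error bounds.

**Definition 4.1** (Gaussian game). Let $\mathcal R_S^\pm$ be the set of $r\in[0,\infty)^S$ such that, for every $f\in\mathcal F^\pm$, some nonempty closed $T_f\subset\mathbb R^{d_\theta}$ satisfies

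$$
d_H\big(T_f,C_f(h_s)\big)\le r_s\qquad\text{for all }s\in S.
$$

A *rule* is a Borel map $\delta:\operatorname{span}(S)\times[0,1]\to\mathcal R_S^\pm$. Define

$$
\mathcal V_S^\pm(l):=\inf_\delta\max_{s\in S}\mathbb E\,l\big(\delta_s(s+Z,U)\big),\qquad \mathcal V^\pm(l):=\sup_S\mathcal V_S^\pm(l).
$$

Clearly $\mathcal V^-\le\mathcal V^+$. The superscripts are dropped when the frames converge.

**4.2. Exact asymptotic risk.** The following is the main result.

**Theorem 4.2** (Local asymptotic minimax risk). *Let Assumptions 3.1 and 3.2 hold, and let $l$ be continuous and nondecreasing.*

*(a) For every finite $S\subset\mathcal S$ and every sequence of estimators,*
$$
\liminf_n\max_{s\in S}\mathsf R_n(T_n,P_{n,s})\ge\mathcal V_S^-(l).
$$

*(b) If $\theta\mapsto m(\theta)$ is continuous from all of $\Theta$ into $L^2(P_0)$, then $\limsup_n\mathsf R_n^*(M)\le\mathcal V^+(l)$ for every $M>0$.*

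*(c) $\mathcal V^+(l)\le\mathbb E\,l(\|D\|_*)$.*

*In particular, if the condition in (b) holds and the frames converge, then*

$$
\sup_M\liminf_n\mathsf R_n^*(M)=\sup_M\limsup_n\mathsf R_n^*(M)=\mathcal V(l). \tag{4}
$$

*The same statements hold along any subsequence of sample sizes, with the frames defined along that subsequence.*

*Proof.* See Appendix B.2. □

The estimator in (b) uses a rule to choose a radius $r_s$ for each $s\in S$. It then reports the points that lie within $(r_s+\epsilon)/\sqrt n$ of $\Theta_I(P_{n,s})$ for every $s\in S$, where $\epsilon>0$ is small.

**4.3. A closed form.** Call a finite set $F\subset\Theta_I$ *nondegenerate* if the conditions

$$
\operatorname{supp}\lambda^\vartheta\subset B(\vartheta),\quad G(\vartheta)^\top\lambda^\vartheta=0\quad(\vartheta\in F),\qquad \sum_{\vartheta\in F}(\lambda^\vartheta)^\top\psi_\vartheta=0\quad P_0\text{-a.s.}
$$

force every $\lambda^\vartheta$ to vanish. It suffices that the binding influence functions, at the points of $F$ where LICQ fails, have a nonsingular joint covariance matrix.

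Call a basis $A$ at $\vartheta$ *isolated* if $\vartheta$ is an isolated point of the face $\{\theta\in\Theta_I:\Phi_j(\theta)=0\text{ for }j\in A\}$.

**Assumption 4.3.** (i) Every finite subset of $\Theta_I$ is nondegenerate. (ii) Each point of $\Theta_I$ has at most one isolated basis.

LICQ implies both parts. Under MFCQ, part (ii) also holds if $d_\theta\ge2$, there are no equalities, and at most two inequalities bind at any point. In that case two distinct bases at $\vartheta$ must be singletons. Every line parallel to $w$ in (3) that passes near $\vartheta$ meets one of their faces near $\vartheta$, so they cannot both be isolated.

**Theorem 4.4** (Closed form). *Under Assumptions 3.1, 3.2 and 4.3,*

$$
\mathcal V^-(l)=\mathcal V^+(l)=\mathbb E\,l(\|D\|_*)
$$

*for every continuous nondecreasing $l$, whether or not the frames converge. Moreover, for every lower semicontinuous nondecreasing $l$ and every sequence of estimators,*

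$$
\sup_S\liminf_n\max_{s\in S}\mathsf R_n(T_n,P_{n,s})\ge\mathbb E\,l(\|D\|_*). \tag{5}
$$

*Proof.* See Appendix B.3. □

Inequality (5) implies Theorem 4.12 of Ito (2026). The formula extends beyond LICQ because nature can break a tie in different ways at different nearby points. The Hausdorff loss then charges the estimator for all bases at once.

**Example 4.5** (Bounds tied along a curve). Let $X^1,\dots,X^k$ be independent $N(0,\mathrm{Id}_2)$ under $P_0$. On $\Theta=[-2,2]^2$, impose $\mathbb E_P\exp(\theta^\top X^j-\frac12)\le1$ for $j\le k$. All $k$ inequalities bind on the unit circle, each with gradient $\vartheta$. No basis is isolated, and linear independence of exponentials gives nondegeneracy. The exact risk is therefore

$$
\mathbb E\,l\Big(\max_{j\le k}\sup_{\|\vartheta\|=1}|D_j(\vartheta)|\Big),
$$

where the $D_j$ are independent with covariance $e^{\vartheta^\top\vartheta'}-1$ on the circle. By Theorem 5.1 below, the uncorrected sample analogue attains this for bounded continuous losses, however large $k$ is.

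**4.4. Necessity of the constraint qualification.**

**Theorem 4.6.** *Let Assumption 3.1 hold. Suppose that MFCQ fails at $\vartheta\in\Theta_I$, and that $\{\vartheta,\vartheta'\}$ is nondegenerate for some $\vartheta'\in\Theta_I\setminus\{\vartheta\}$. Then, for every $M>0$ and every nondecreasing $l$,*

$$
\liminf_n\mathsf R_n^*(M)\ge\tfrac12\sup_xl(x).
$$

*Proof.* See Appendix B.3. □

Consider a mean-square continuous model that satisfies Assumption 3.1, in which $\Theta_I$ is not a singleton and all pairs of its points are nondegenerate. Since $\mathbb E\|D\|_*<\infty$ under MFCQ, Theorems 4.2 and 4.6 show that the local minimax expected Hausdorff error is $O(n^{-1/2})$ if and only if MFCQ holds. Some nondegeneracy is needed here: writing an equality as two inequalities destroys MFCQ without changing the problem.

## 5. Limiting distribution and risk of the sample analogue

**5.1. Attainment.** Let $\mathbb P_n$ be the empirical measure. Let $\widehat\Theta_I$ be the closure of $\Theta_I(\mathbb P_n)$, or $\Theta$ if that set is empty. When $\Theta_I(\mathbb P_n)$ is nonempty, it is the set of minimizers of the criterion function in Ito (2026, Section 5). Expectations are outer expectations where necessary.

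**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $\{m(\theta):\theta\in\Theta\}$ is $P_0$-Donsker and that $\theta\mapsto m(\theta)$ is $L^2(P_0)$-continuous on $\Theta$. If $\mathcal J_1\ne\emptyset$, suppose also that each $m(\cdot,x)$ is continuous. Let $l$ be bounded, continuous and nondecreasing.*

*(a) If the frames converge, then under $P_{n,s}^n$ with $s\in\mathcal S$,*
$$
\sqrt n\,d_H\big(\widehat\Theta_I,\Theta_I(P_{n,s})\big)\rightsquigarrow\rho(h_s+D,h_s).
$$

*(b) For every $M>0$,*
$$
\limsup_n\sup_{P\in\mathcal P_n(M)}\mathsf R_n(\widehat\Theta_I,P)\le\mathbb E\,l(\|D\|_*).
$$

*(c) If $\Theta$ is convex, each $m(\cdot,x)$ lies in $C^1(\Theta)$, and $x\mapsto\|m(\cdot,x)\|_{C^1}$ lies in $L^2(P_0)$, then*
$$
\inf_{\mathcal N}\limsup_n\sup_{P\in\mathcal N}\mathsf R_n(\widehat\Theta_I,P)\le\mathbb E\,l(\|D\|_*),
$$
*where $\mathcal N$ ranges over the basic neighborhoods of $P_0$.*

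*Proof.* See Appendix B.4. □

Under Assumption 4.3, part (b) and (5) show that $\widehat\Theta_I$ is locally asymptotically minimax among all estimators. Under the additional conditions of (c), the same holds over the fixed neighborhoods in which Ito's bound is stated. Part (a) extends Ito's Theorem 5.6 to equalities, local alternatives and failures of LICQ, provided the frames converge.

**5.2. Example revisited.**

**Proposition 5.2.** *In model (1), identity (4) holds for every continuous nondecreasing $l$, with*

$$
\mathcal V(l)=\mathbb E\,l\Big(\max_{j\le c+1}|Z_j|\Big),
$$

*where $Z_1,Z_2,Z_3$ are independent standard normal variables. For $l(x)=x^2$ this gives (2).*

*Proof.* See Appendix B.4. □

In both models $\|D\|_*$ is distributed as $\max_{j\le3}|Z_j|$. When $c=1$, Assumption 4.3 fails and the inequality in Theorem 4.2(c) is strict for squared loss.

## 6. Discussion

Under MFCQ and convergence of the frames, set estimation reduces at first order to estimating one polyhedron per frame in a Gaussian shift experiment. Under Assumption 4.3 the value depends only on the binding gradients and influence functions. In general it also depends on the joint behavior of the slacks.

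Three limitations remain. First, the estimator in Theorem 4.2(b) depends on $P_0$, $M$ and $l$. It establishes the minimax value, but I do not give a data-driven estimator that attains this value in every model. Second, the game is not solved explicitly in general; it includes the estimation of the largest of several normal means. Third, over-identified singletons are covered by neither Theorem 4.2 nor Theorem 4.6. For these, see Chamberlain (1987).

# Appendices

## A. Some primers

**A.1. Sets.** Write $K^r:=\{x:d(x,K)\le r\}$. For nonempty sets, bounded or not,

$$
d_H(K,K')=\sup_x|d(x,K)-d(x,K')|. \tag{A.1}
$$

Sets $C_n$ *converge* to a closed set $C$ if all subsequential limits of points of $C_n$ lie in $C$, and every point of $C$ is a limit of points of $C_n$. This is equivalent to pointwise convergence of the distance functions. If $d(0,C_n)$ is bounded, some subsequence converges to a nonempty closed set. See Rockafellar and Wets (1998, Corollary 4.7 and Theorem 4.18).

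I use Brouwer's theorem in the following form. If continuous maps $H_n$ from the closed unit ball of $\mathbb R^k$ to $\mathbb R^k$ converge uniformly to the identity, then for large $n$ they have zeros $y_n\to0$. These are fixed points of $y\mapsto y-H_n(y)$.

**A.2. Probability.** The extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11) reads as follows. Suppose that $\Gamma_n(x_n)\to\Gamma(x)$ along every subsequence with $x_n\in\mathbb D_n$ and $x_n\to x\in\mathbb D_0$. If $X_n\rightsquigarrow X$, where $X_n\in\mathbb D_n$ and $X\in\mathbb D_0$, then $\Gamma_n(X_n)\rightsquigarrow\Gamma(X)$.

**Lemma A.1** (Ito, 2026, Lemma B.6). *Let $W$ be a nondegenerate centered normal vector, $\nu$ a seminorm, and $Q$ a Borel set of $\nu$-diameter at most $2x$. Then $\mathbb P(W\in Q)\le\mathbb P(\nu(W)\le x)$.*

*Proof.* Passing to the closed convex hull preserves the diameter, so let $Q$ be closed and convex. Then $\frac12Q+\frac12(-Q)\subset\{\nu\le x\}$. By the Prékopa–Leindler inequality, this set has probability at least $\mathbb P(W\in Q)^{1/2}\,\mathbb P(W\in-Q)^{1/2}=\mathbb P(W\in Q)$. □

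## B. Proofs

### B.1. Local geometry

*Proof of Proposition 3.4.* Identify $[0,\infty]$ with $[0,1]$ by $x\mapsto x/(1+x)$. Put $\mathcal F_t:=\{(\theta,-t\Phi(\theta)):\theta\in\Theta_I\}$. These are compact subsets of a compact metric space, so every sequence of them has a Hausdorff convergent subsequence. This proves the second claim.

For the first claim, cover $\Theta_I$ by finitely many closed cubes in $\Theta^o$ near which $\Phi$ is analytic. The family $(\mathcal F_t)$ is then definable in the o-minimal structure $\mathbb R_{\rm an}$. Hence so is the bounded function $t\mapsto d(f,\mathcal F_t)$, for each fixed $f$. A definable function of one variable is eventually monotone (van den Dries and Miller, 1996), so this function has a limit as $t\to\infty$. If $f\in\mathcal F^+$, the limit is zero, and thus $f\in\mathcal F^-$. □

Assumptions 3.1 and 3.2 hold in the rest of this subsection. A *generalized frame* is a pair $f=(\vartheta,\sigma)$ with $\vartheta\in\Theta_I$ and $\sigma\in\mathbb R^{\mathcal J_1}\times(-\infty,\infty]^{\mathcal J_2}$, such that $\sigma_j=\infty$ for $j\notin B(\vartheta)$. Every frame is of this kind, and $C_f(h)$ is defined as before.

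**Lemma B.1.** *There is $\kappa<\infty$ with $\|h\|_*\le\kappa\|h\|_\infty$. For every generalized frame, $C_f(h)$ is nonempty and*
$$
d_H(C_f(h),C_f(h'))\le\|h-h'\|_*.
$$

*Proof.* The vectors $\lambda\in\Lambda_{B(\vartheta)}$ with $\|G(\vartheta)^\top\lambda\|\le1$ are bounded uniformly in $\vartheta$. Otherwise, normalizing and passing to a limit would contradict MFCQ, since $B(\vartheta')\subset B(\vartheta)$ for $\vartheta'$ near $\vartheta$. This gives $\kappa$.

To find a point of $C_f(h)$, solve its equalities and add a large multiple of $w$ from (3).

Let $v\in C_f(h')\setminus C_f(h)$, and let $p$ be its projection on $C_f(h)$. The unit vector $(v-p)/\|v-p\|$ is normal to this polyhedron at $p$. It therefore equals $G(\vartheta)^\top\lambda$ with $\lambda\in\Lambda_A$, for a set $A\supset\mathcal J_1$ of constraints active at $p$. Take $A$ minimal. Its rows are then independent: a linear relation among them would involve an inequality, and could be used to remove one. Thus $A\in\mathcal I(\vartheta)$, and

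$$
\|v-p\|=\lambda^\top G(\vartheta)(v-p)\le\lambda^\top(h-h')(\vartheta)\le\|h-h'\|_*.
$$

Exchanging $h$ and $h'$ completes the proof. □

Let $\mu_n$ be continuous functions that converge to $\mu$ uniformly on $\Theta$, and in $C^1$ on a neighborhood of $\Theta_I$. Except in the proof of Theorem 5.1(c), the lemmas are applied with $\mu_n=\mu$. For bounded $g:\Theta\to\mathbb R^{d_m}$, put

$$
K_n(g):=\{\theta\in\Theta:q(\mu_n(\theta)+g(\theta)/\sqrt n)\preceq0\},\qquad \dot g(\vartheta):=\nabla q(\mu(\vartheta))g(\vartheta).
$$

When $\mu_n=\mu$, we have $\Theta_I(P_{n,s})=K_n(g_s)$ and $\dot g_s=h_s$.

Say that $g_n\to g$ *admissibly* if the convergence is uniform, $g$ is continuous, and either $\mathcal J_1=\emptyset$ or every $g_n$ is continuous. For such a sequence and for $\theta_n\to\vartheta\in\Theta_I$, the mean value theorem gives, with $x=\theta_n+v/\sqrt n$,

$$
F_n(v):=\sqrt n\Big[q\big(\mu_n(x)+g_n(x)/\sqrt n\big)-q(\mu_n(\theta_n))\Big]\longrightarrow G(\vartheta)v+\dot g(\vartheta), \tag{B.1}
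$$

uniformly over bounded $v$. This expansion does not use MFCQ. The lemmas below also hold along subsequences.

**Lemma B.2.** *Let $g_n\to g$ admissibly, and let $(\theta_n,\sigma_n)$ converge to a generalized frame $f=(\vartheta,\sigma)$, where $\sigma_n:=-\sqrt n\,q(\mu_n(\theta_n))$. Then, whenever $v_n\to v$,*

$$
\sqrt n\,d\big(\theta_n+v_n/\sqrt n,\ K_n(g_n)\big)\to d\big(v,C_f(\dot g)\big).
$$

*Proof.* Distance functions are 1-Lipschitz, so it suffices to show that $\sqrt n(K_n(g_n)-\theta_n)$ converges to $C_f(\dot g)$. On any bounded region and for large $n$, the former set is $\{v:F_n(v)\preceq\sigma_n\}$. By (B.1), its subsequential limits lie in $C_f(\dot g)$.

Conversely, let $v\in C_f(\dot g)$ and $v':=v+\epsilon w$ with $\epsilon>0$. Then $v'$ satisfies the equalities of $C_f(\dot g)$, and satisfies its inequalities strictly.

If $\mathcal J_1\neq\emptyset$, let $L$ be a right inverse of $G_{\mathcal J_1}(\vartheta)$. The continuous maps $y\mapsto(F_n(v'+Ly)-\sigma_n)_{\mathcal J_1}$ converge uniformly to the identity on the unit ball. They therefore have zeros $y_n\to0$. Put $v_n':=v'+Ly_n$, or $v_n':=v'$ if $\mathcal J_1=\emptyset$.

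By (B.1) and strictness, $F_n(v'_n)\preceq\sigma_n$ for large $n$. Hence $v'$ is a limit of points of the rescaled sets. The set of such limits is closed, so it contains $v$. □

**Lemma B.3.** *Let $g_n\to g$ and $g_n'\to g'$ admissibly, and put $d_n:=\sqrt n\,d_H(K_n(g_n),K_n(g'_n))$.*

*(i) If $K_n(g_n')$ is nonempty for large $n$, then so is $K_n(g_n)$, and $\limsup d_n\le\|\dot g-\dot g'\|_*$.*

*(ii) If $\mu_n=\mu$, then $d_H(K_n(g_n),\Theta_I)=O(n^{-1/2})$ and*
$$
\rho^-(\dot g,\dot g')\le\liminf d_n\le\limsup d_n\le\rho^+(\dot g,\dot g').
$$

*Proof.* (i) Take any $\theta_n\in K_n(g_n')$. Every subsequence has a further subsequence along which $\theta_n\to\vartheta$, and $\vartheta\in\Theta_I$ by continuity. Expansion (B.1) for $g_n'$ gives $F_n(0)\to\dot g'(\vartheta)$, and $F_n(0)\preceq\sigma_n$. After one more extraction, $(\theta_n,\sigma_n)$ therefore converges to a generalized frame $f$ with $0\in C_f(\dot g')$. By Lemmas B.2 and B.1,

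$$
\sqrt n\,d(\theta_n,K_n(g_n))\to d(0,C_f(\dot g))\le\|\dot g-\dot g'\|_*.
$$

This proves nonemptiness and bounds one directed distance. Exchange the two sequences to bound the other.

(ii) The first claim is (i) with $g'_n=0$. It has the following consequence.

> (∗) Any points $x_n\in K_n(g_n)$ can be written, along a subsequence, as $x_n=\theta_n+v_n/\sqrt n$, where $\theta_n\in\Theta_I$ generates a frame $f\in\mathcal F^+$ and $v_n\to v\in C_f(\dot g)$.

Indeed, take $\theta_n\in\Theta_I$ nearest to $x_n$, and use compactness and Lemma B.2.

For such points, $\sqrt n\,d(x_n,K_n(g'_n))\to d(v,C_f(\dot g'))\le\rho^+(\dot g,\dot g')$. By symmetry, the upper bound follows.

For the lower bound, let $\theta_n$ generate $f\in\mathcal F^-$ and evaluate (A.1) at $\theta_n+v/\sqrt n$. Lemma B.2 gives $\liminf d_n\ge|d(v,C_f(\dot g))-d(v,C_f(\dot g'))|$. Take the supremum over $v$ and $f$. □

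The next lemma identifies the limiting action space.

**Lemma B.4.** *Let $S\subset\mathcal S$ be finite, and put $K_{n,s}:=\Theta_I(P_{n,s})$.*

*(i) Let $T_n$ be nonempty compact sets such that $\sqrt n\,d_H(T_n,K_{n,s})\to r_s<\infty$ for all $s\in S$ along a subsequence. Then $r\in\mathcal R_S^-$.*

*(ii) Let $r\in\mathcal R_S^+$ and $\epsilon>0$. For large $n$, the set*
$$
T_n(r):=\bigcap_{s\in S}(K_{n,s})^{(r_s+\epsilon)/\sqrt n}
$$
*is a nonempty compact subset of $\Theta$, and $\sqrt n\,d_H(T_n(r),K_{n,s})\le r_s+\epsilon$ for all $s\in S$.*

*Proof.* (i) Fix $f\in\mathcal F^-$, generated by $\theta_n$. By Lemma B.3(ii), the sets $\sqrt n(T_n-\theta_n)$ stay at bounded distance from the origin along the subsequence. A further subsequence of them converges to a nonempty closed set $T_f$. By (A.1) and Lemma B.2,

$$
|d(v,T_f)-d(v,C_f(h_s))|\le r_s\qquad\text{for all }v\text{ and }s.
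$$

Thus $d_H(T_f,C_f(h_s))\le r_s$. The further subsequence may depend on $f$, but $r$ does not.

(ii) The set $T_n(r)$ is compact and lies within $O(n^{-1/2})$ of $\Theta_I\subset\Theta^o$. Its points lie within $(r_s+\epsilon)/\sqrt n$ of $K_{n,s}$ by construction. If the claim fails, there are $s\in S$ and points $x_n\in K_{n,s}$ with $\sqrt n\,d(x_n,T_n(r))>r_s+\epsilon$ along a subsequence. This includes the case in which $T_n(r)$ is empty.

Apply (∗) to get $\theta_n$, $f\in\mathcal F^+$ and $v\in C_f(h_s)$. Let $T_f$ be as in Definition 4.1, and choose $z\in T_f$ with $\|z-v\|\le r_s$. For every $s'\in S$, Lemma B.2 gives

$$
\sqrt n\,d(\theta_n+z/\sqrt n,\ K_{n,s'})\to d(z,C_f(h_{s'}))\le r_{s'}.
$$

Since $S$ is finite, $\theta_n+z/\sqrt n\in T_n(r)$ eventually. Hence $\limsup\sqrt n\,d(x_n,T_n(r))\le\|z-v\|\le r_s$, a contradiction. □

### B.2. Proofs for Section 4.2

Let $\mathbb G_n:=\sqrt n(\mathbb P_n-P_0)$. For a finite-dimensional subspace $E\subset\mathcal S$ with orthonormal basis $(e_k)$, let $\Pi$ be the orthogonal projection on $E$. Let $Z$ be standard normal in $E$, and put $Z_n:=\sum_k(\mathbb G_ne_k)e_k$.

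**Lemma B.5.** *Let $P_{n,u_n}\in\mathcal P_n(M)$ with $u_n\to u$ weakly in $L^2(P_0)$.*

*(i) For $\phi\in L_0^2$, $\mathbb G_n\phi\rightsquigarrow N(P_0[\phi u],P_0\phi^2)$ under $P_{n,u_n}^n$. In particular, $Z_n\rightsquigarrow\Pi u+Z$.*

*(ii) $P_{n,u_n}^n(Q)\le e^{M^2/2}P_0^n(Q)^{1/2}$ for every event $Q$.*

*(iii) If $\theta\mapsto m(\theta)$ is $L^2(P_0)$-continuous on $\Theta$, then $g_{u_n}\to g_u$ admissibly.*

*Proof.* By dominated convergence, $\sqrt n(e^{it\phi/\sqrt n}-1)\to it\phi$ in $L^2(P_0)$. Hence

$$
P_{n,u_n}e^{it\phi/\sqrt n}=1+n^{-1}\big(itP_0[\phi u]-\tfrac12t^2P_0\phi^2+o(1)\big).
$$

This and the Cramér–Wold device give (i).

The likelihood ratio of the sample has second moment $(1+\|u_n\|^2/n)^n\le e^{M^2}$ under $P_0^n$. The Cauchy–Schwarz inequality gives (ii).

Weak convergence is uniform on norm-compact sets such as $\{m(\theta):\theta\in\Theta\}$. This gives (iii). □

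*Proof of Theorem 4.2(a).* Fix $s_1\in S$ and $\Delta>\max_{s,s'\in S}\|h_s-h_{s'}\|_*$. By Lemma B.3, for large $n$ the sets $K_{n,s}$ are nonempty and within $\Delta/\sqrt n$ of each other. Replace $T_n$ by $K_{n,s_1}$ whenever $\sqrt n\,d_H(T_n,K_{n,s_1})>2\Delta$. This increases none of the errors, so we may assume that

$$
r_n:=\big(\sqrt n\,d_H(T_n,K_{n,s})\big)_{s\in S}\in[0,3\Delta]^S.
$$

Let $\mathcal A_n$ be the set of possible values of $r_n$, and let $\mathcal A$ be the set of subsequential limits of points of $\mathcal A_n$. Then $\mathcal A$ is compact and $\sup_{r\in\mathcal A_n}d(r,\mathcal A)\to0$. By Lemma B.4(i), $\mathcal A\subset\mathcal R_S^-$.

Take $E=\operatorname{span}(S)$, and pass to a subsequence along which the maximal risk tends to its lower limit. By tightness, $(Z_n,r_n)\rightsquigarrow(Z,r)$ under $P_0^n$ along a further subsequence, and $r\in\mathcal A$ almost surely. The conditional law of $r$ given $Z$ provides a Borel map $\delta$ into $\mathcal A$ such that $(Z,r)$ has the law of $(Z,\delta(Z,U))$.

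Each $s\in S$ is bounded, so a Taylor expansion gives

$$
\log\frac{dP_{n,s}^n}{dP_0^n}=\langle s,Z_n\rangle-\tfrac12\|s\|^2+o_{P_0}(1).
$$

The loss is bounded and continuous on $[0,3\Delta]$. Le Cam's third lemma therefore yields

$$
\mathsf R_n(T_n,P_{n,s})\to\mathbb E\big[l(\delta_s(Z,U))e^{\langle s,Z\rangle-\|s\|^2/2}\big]=\mathbb E\,l(\delta_s(s+Z,U)).
$$

The maximum of the right-hand side over $S$ is at least $\mathcal V_S^-(l)$. □

Part (b) uses a truncation property. If $\Delta\ge\max_{s,s'\in S}\|h_s-h_{s'}\|_*$, then

$$
r\in\mathcal R_S^+\quad\Longrightarrow\quad(r_s\wedge2\Delta)_{s\in S}\in\mathcal R_S^+. \tag{B.2}
$$

Indeed, if some $r_s\le\Delta$, the same sets $T_f$ work by Lemma B.1 and the triangle inequality. Otherwise take $T_f=C_f(h_{s_1})$ for any $s_1\in S$.

*Proof of Theorem 4.2(b).* We may assume $\mathcal V^+(l)<\infty$ and $L_0^2\ne\{0\}$. Let $b:=\sup_{\|u\|\le1}\|h_u\|_*<\infty$ and $\Delta:=2bM$. Let $\bar l$ and $\omega$ be the maximum and the modulus of continuity of $l$ on $[0,2\Delta+b+3]$. Fix $\epsilon\in(0,1)$.

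*Step 1: a finite game.* The set $\{\psi_\vartheta:\vartheta\in\Theta_I\}$ is compact in $L^2(P_0)$, and $(h_u-h_{\Pi u})(\vartheta)=P_0[(\psi_\vartheta-\Pi\psi_\vartheta)u]$. We can therefore choose a nonzero finite-dimensional $E\subset\mathcal S$ such that

$$
\|h_u-h_{\Pi u}\|_*\le\epsilon\qquad\text{whenever }\|u\|\le M.
$$

Let $S$ be a finite $\epsilon$-net in the ball of radius $M$ of $E$, chosen to span $E$. Take a rule into $\mathcal R_S^+$ with maximal risk at most $\mathcal V^+(l)+\epsilon$. Truncate it by (B.2), and round its coordinates up to multiples of $\epsilon$. The new rule takes finitely many values $r^\alpha\in\mathcal R_S^+$, with probabilities $p_\alpha(y)$ given the observation $y$. Its risk has increased by at most $\omega(\epsilon)$.

*Step 2: removing the randomization.* Cut a large cube in $E$ into small cubes. Cut each small cube $Q$ into slabs of volumes $\int_Qp_\alpha$. Let $W_\alpha$ be the union of the slabs with label $\alpha$, and assign the exterior of the large cube to one label. The sets $W_\alpha$ partition $E$ and have null boundaries. Normal densities are uniformly continuous, so the cubes can be chosen to give

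$$
\sum_\alpha\big|\mathbb P(s+Z\in W_\alpha)-\mathbb E\,p_\alpha(s+Z)\big|\le\epsilon\qquad(s\in S).
$$

*Step 3: the estimator.* Put $T_n:=T_n(r^\alpha)$ on the event $\{Z_n\in W_\alpha\}$. By Lemma B.4(ii), this is an estimator for large $n$.

Take any $P_{n,u_n}\in\mathcal P_n(M)$. By weak compactness, it suffices to bound the risk along subsequences on which $u_n\to u$ weakly. Choose $s\in S$ with $\|s-\Pi u\|\le\epsilon$. Lemmas B.5(iii) and B.3 give

$$
\limsup_n\sqrt n\,d_H\big(K_{n,s},\Theta_I(P_{n,u_n})\big)\le\|h_s-h_u\|_*\le(1+b)\epsilon.
$$

The laws of $s+Z$ and $\Pi u+Z$ are within $\epsilon$ in total variation. By Lemmas B.4(ii) and B.5(i),

$$
\begin{aligned}
\limsup_n\mathsf R_n(T_n,P_{n,u_n})&\le\sum_\alpha\mathbb P(\Pi u+Z\in W_\alpha)\,l\big(r_s^\alpha+(2+b)\epsilon\big)\\
&\le\mathcal V^+(l)+\epsilon+\omega(\epsilon)+\omega((2+b)\epsilon)+2\bar l\epsilon .
\end{aligned}
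$$

The quantities $b$, $\bar l$ and $\omega$ do not depend on $\epsilon$. Let $\epsilon\to0$. □

*Proof of Theorem 4.2(c).* Fix $S$ and let $E=\operatorname{span}(S)$. By Lemma B.1, $\delta_s(y):=\|h_y-h_s\|_*$ is a rule, with $T_f=C_f(h_y)$. Its risk is $\mathbb E\,l(\|h_Z\|_*)$ at every $s$.

Realize $D(\vartheta)=\mathcal G(\psi_\vartheta)$ and $Z=\sum_k\mathcal G(e_k)e_k$ through an isonormal process $\mathcal G$ on $L_0^2$. Then $D':=D-h_Z$ is independent of $Z$. Given $D'$, the set $\{z:\|h_z+D'\|_*\le x\}$ has diameter at most $2x$ for the seminorm $z\mapsto\|h_z\|_*$. Lemma A.1 gives $\mathbb P(\|D\|_*\le x)\le\mathbb P(\|h_Z\|_*\le x)$ for all $x$. This proves (c).

Identity (4) follows from (a) and (b), because $P_{n,s}\in\mathcal P_n(M)$ for all $s\in S$ when $M$ and $n$ are large. All of these arguments apply unchanged along a subsequence of sample sizes. □

### B.3. Proofs for Sections 4.3 and 4.4

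**Lemma B.6.** *Let Assumptions 3.1 and 3.2 hold. Let $\nu(h)$ be a seminorm of the values of $h$ at finitely many points of $\Theta_I$. Suppose there is $s_0\in\mathcal S$ such that, for each $a,a'\in\mathcal S$,*

$$
\rho^-(h_{ts_0+a},h_{ts_0+a'})\ge\nu(h_a-h_{a'})\qquad\text{for all large }t. \tag{B.3}
$$

*Then $\mathcal V^-(l)\ge\mathbb E\,l(\nu(D))$ for every continuous nondecreasing $l$.*

*Proof.* By monotone convergence we may take $l$ bounded. It is then uniformly continuous, with modulus $\omega$. Put $l(\infty):=\sup l$.

Fix a finite-dimensional $E\subset\mathcal S$ containing $s_0$, and numbers $\tau,R,\epsilon>0$. Choose a Borel map $\pi$ from the ball of radius $R$ in $E$ onto a finite set $S_0\subset E$, with $\|\pi a-a\|\le\epsilon$ and $\nu(h_{\pi a-a})\le\epsilon$. Take $t$ so large that (B.3) holds for all pairs in $S_0$. Put $S:=ts_0+S_0$.

Consider a rule into $\mathcal R_S^-$ with maximal risk $\beta$. For $y\in E$, apply it to the projection of $ts_0+y$ on $\operatorname{span}(S)$. This gives functions $r_a(y,U)$, $a\in S_0$, with $\mathbb E\,l(r_a(a+Z,U))\le\beta$. The triangle inequality in each frame and (B.3) give

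$$
r_a+r_{a'}\ge\nu(h_{a-a'})\qquad(a,a'\in S_0).
$$

Draw $\mathbf a\sim N(0,\tau^2\mathrm{Id}_E)$ independently of $(Z,U)$, and let $Y:=\mathbf a+Z$. Put $\tilde r(a):=r_{\pi a}(Y,U)+\epsilon$ if $\|a\|\le R$, and $\tilde r(a):=\infty$ otherwise. Then $\{a:\tilde r(a)\le x\}$ has diameter at most $2x$ for the seminorm $a\mapsto\nu(h_a)$.

Given $(Y,U)$, the vector $\mathbf a$ is normal with covariance $\gamma^2\mathrm{Id}_E$, where $\gamma^2=\tau^2/(1+\tau^2)$. By Lemma A.1, $\tilde r(\mathbf a)$ stochastically dominates $\gamma\nu(h_Z)$. Since the laws of $a+Z$ and $\pi a+Z$ are within $\epsilon$ in total variation,

$$
\mathbb E\,l(\gamma\nu(h_Z))\le\mathbb E\,l(\tilde r(\mathbf a))\le\beta+\omega(\epsilon)+l(\infty)\big(\epsilon+\mathbb P(\|\mathbf a\|>R)\big).
$$

Taking the infimum over rules, we may replace $\beta$ by $\mathcal V^-(l)$. Let $\epsilon\to0$, then $R\to\infty$, then $\tau\to\infty$. This gives $\mathcal V^-(l)\ge\mathbb E\,l(\nu(h_Z))$.

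Finally, let $E$ increase to a dense subspace of $L_0^2$. The covariances $P_0[\Pi\psi_\vartheta(\Pi\psi_{\vartheta'})^\top]$ of $h_Z$ converge to those of $D$, so $\nu(h_Z)\rightsquigarrow\nu(D)$. □

Nondegeneracy of a finite set $F$ is used only through the following fact: the linear map

$$
\big(s,(v^\vartheta)_{\vartheta\in F}\big)\longmapsto\big(G_j(\vartheta)v^\vartheta+h_{s,j}(\vartheta)\big)_{\vartheta\in F,\ j\in B(\vartheta)},\qquad s\in\mathcal S, \tag{B.4}
$$

is onto. To see this, let $(\lambda^\vartheta)$ be orthogonal to its range. Then $G(\vartheta)^\top\lambda^\vartheta=0$ for each $\vartheta$. Also, $\sum_\vartheta(\lambda^\vartheta)^\top\psi_\vartheta$ is orthogonal to $\mathcal S$, and hence is zero. So every $\lambda^\vartheta$ vanishes.

*Proof of Theorem 4.4.* First take distinct points $\vartheta_1,\dots,\vartheta_p$ and sets $A_i\in\mathcal I(\vartheta_i)$. By (B.4), there are $s_0\in\mathcal S$ and vectors $v_i$ with

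$$
G_j(\vartheta_i)v_i+h_{s_0,j}(\vartheta_i)=\begin{cases}0,&j\in A_i,\\-1,&j\in B(\vartheta_i)\setminus A_i.\end{cases}
$$

Let $f_i\in\mathcal F^-$ be the frame of the constant sequence $\vartheta_i$. Then

$$
C_{f_i}(th_{s_0}+h)-tv_i=\{v:G(\vartheta_i)v+h(\vartheta_i)\preceq\sigma\},
$$

where $\sigma_j$ equals $0$ on $A_i$, $t$ on $B(\vartheta_i)\setminus A_i$, and $\infty$ elsewhere.

For $\lambda\in\Lambda_{A_i}$, the supremum of $\lambda^\top G(\vartheta_i)v$ over this set is at most $-\lambda^\top h(\vartheta_i)$. For large $t$, equality holds for all such $\lambda$, because the set then contains a fixed solution of $G_{A_i}(\vartheta_i)v=-h_{A_i}(\vartheta_i)$. The Hausdorff distance dominates the difference of support functions at any vector of norm at most one. Hence (B.3) holds with $\nu=\max_i|\cdot|_{\vartheta_i,A_i}$, and Lemma B.6 gives

$$
\mathcal V^-(l)\ge\mathbb E\,l\Big(\max_{i\le p}|D|_{\vartheta_i,A_i}\Big). \tag{B.5}
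$$

Next we allow the points to coincide. For continuous $h$ and $A\ne\emptyset$,

$$
|h|_{\vartheta,A}=\max_{\lambda\in\Lambda_A,\ \|\lambda\|=1}\frac{|\lambda^\top h(\vartheta)|}{\|G(\vartheta)^\top\lambda\|}
$$

is continuous on $\{\vartheta:A\in\mathcal I(\vartheta)\}$. For $A=\emptyset$ it is zero.

Let $(\vartheta_i,A_i)$, $i\le p$, be distinct pairs in which $A_i$ is a basis at $\vartheta_i$. By Assumption 4.3(ii), the pairs with an isolated basis have distinct points. Each of the other points can be moved arbitrarily little within the face of its basis, so that all $p$ points become distinct. Linear independence survives small moves, so (B.5) applies to the moved pairs. By continuity and Fatou's lemma, (B.5) holds for the original pairs as well.

By continuity and separability, $\|\cdot\|_*$ is, on continuous functions, the supremum of $|\cdot|_{\vartheta_i,A_i}$ over a countable family of such pairs. Monotone convergence gives $\mathcal V^-(l)\ge\mathbb E\,l(\|D\|_*)$. Theorem 4.2(c) completes the identity, and Theorem 4.2(a) then gives (5) for continuous losses.

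A lower semicontinuous nondecreasing $l$ is the increasing limit of the continuous nondecreasing functions $x\mapsto\inf_{y\ge0}\{l(y)+k|x-y|\}$. So (5) extends to it by monotone convergence. □

*Proof of Theorem 4.6.* Choose $0\neq\lambda\in\Lambda_{B(\vartheta)}$ with $G(\vartheta)^\top\lambda=0$, and write $B':=B(\vartheta')$. By (B.4), the map

$$
(s,v)\longmapsto\big(\lambda^\top h_s(\vartheta),\ (G(\vartheta')v+h_s(\vartheta'))_{B'}\big)
$$

is onto $\mathbb R\times\mathbb R^{B'}$. Let $(\eta,y)\mapsto(s(\eta,y),v(\eta,y))$ be a linear right inverse.

Fix $\eta>0$ with $\|s(\eta,0)\|<M$. By (B.1), the continuous maps

$$
y\longmapsto\sqrt n\,\Phi_{B'}\big(\vartheta'+v(\eta,y)/\sqrt n,\ P_{n,s(\eta,y)}\big)
$$

converge uniformly to the identity on the unit ball. They therefore have zeros $y_n\to0$. If $B'$ is empty, this step is vacuous.

Put $s_n:=s(\eta,y_n)$. The restrictions outside $B'$ remain slack near $\vartheta'$. Hence, for large $n$, $\Theta_I(P_{n,s_n})$ is nonempty and compact, and $P_{n,s_n}\in\mathcal P_n(M)$.

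On the other hand, (B.1) gives

$$
\sqrt n\,\lambda^\top\Phi(\vartheta+v/\sqrt n,\ P_{n,s_n})\to\eta>0
$$

uniformly over bounded $v$. Since $\lambda^\top\Phi(\cdot,P_{n,s_n})\le0$ on $\Theta_I(P_{n,s_n})$, it follows that $\Delta_n:=\sqrt n\,d_H(\Theta_I,\Theta_I(P_{n,s_n}))\to\infty$.

Any set has scaled distance at least $\Delta_n/2$ from one of these two identified sets. Therefore

$$
\mathsf R_n(T_n,P_0)+\mathsf R_n(T_n,P_{n,s_n})\ge l(\Delta_n/2)\big(1-\mathrm{TV}(P_0^n,P_{n,s_n}^n)\big).
$$

By the Cauchy–Schwarz inequality, the total variation distance is at most $\frac12(e^{\|s_n\|^2}-1)^{1/2}$. Moreover, $s_n\to\eta\,s(1,0)$. Let $n\to\infty$ and then $\eta\to0$. □

### B.4. Proofs for Section 5

*Proof of Theorem 5.1.* Under $P_0^n$, the process $\mathbb G_nm$ converges in $\ell^\infty(\Theta)^{d_m}$ to a tight Gaussian process $\xi$. Its paths are continuous by $L^2$-continuity, and $\dot\xi$ has the law of $D$.

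Let $P_{n,u_n}\in\mathcal P_n(M)$ with $u_n\to u$ weakly. Lemma B.5(ii) transfers asymptotic tightness to $P_{n,u_n}^n$, and Lemma B.5(i) identifies the limit. Thus $\mathbb G_nm\rightsquigarrow\xi+g_u$.

Now $\Theta_I(\mathbb P_n)=K_n(\mathbb G_nm)$. The scaled error is therefore $\Gamma_n(\mathbb G_nm)$, where

$$
\Gamma_n(g):=\sqrt n\,d_H\big(K_n(g),K_n(g_{u_n})\big)
$$

and an empty set is replaced by $\Theta$. If $g_n\to g$ admissibly, Lemma B.3 gives

$$
\max\{\Gamma_n(g_n),\|\dot g_n-h_u\|_*\}\to\|\dot g-h_u\|_*. \tag{B.6}
$$

If the frames converge, it also gives $\Gamma_n(g_n)\to\rho(\dot g,h_u)$. The extended continuous mapping theorem, applied to this last convergence, proves (a).

Applied to (B.6), the same theorem bounds the scaled error by a variable that converges in law to $\|D\|_*$. Every bounded sequence $u_n$ has a weakly convergent subsequence, so (b) follows.

For (c), view $m(\cdot,X)$ as a random element of the separable Banach space $C^1(\Theta)^{d_m}$. Choose a countable family of bounded continuous functions on this space that determines weak convergence. Let $\mathcal N_k$ be the basic neighborhood defined, with tolerance $1/k$, by the first $k$ of these functions and by $\|m(\cdot,x)\|_{C^1}^2$.

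If (c) fails, there are $P_k\in\mathcal N_k$ and $n_k\uparrow\infty$ at which the risk exceeds the bound by a fixed amount. The laws of $m(\cdot,X)$ under $P_k$ converge weakly to its law under $P_0$, and so do the second moments of the norm. By Skorokhod's representation and uniform integrability, there are versions $\mathsf m_k$ with

$$
\epsilon_k^2:=\mathbb E\|\mathsf m_k-\mathsf m_0\|_{C^1}^2\to0.
$$

In particular, $P_km\to\mu$ in $C^1$.

Since $\Theta$ is convex, $\|\mathsf m_k-\mathsf m_0\|_{C^1}$ is both an envelope and a Lipschitz constant for $\theta\mapsto(\mathsf m_k-\mathsf m_0)(\theta)$. For such a class, the expected supremum of the empirical process is at most $C\epsilon_k$, where $C$ depends only on $\Theta$ and $d_m$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). It follows that $\sqrt{n_k}(\mathbb P_{n_k}-P_k)m\rightsquigarrow\xi$ under $P_k^{n_k}$.

Apply Lemma B.3(i) with $\mu_{n_k}=P_km$ and $g'_{n_k}=0$. This gives (B.6) with $g_{u_n}$ and $h_u$ replaced by zero. As in (b), the upper limit of the risks is at most $\mathbb E\,l(\|D\|_*)$, a contradiction. □

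*Proof of Proposition 5.2.* The assumptions of Theorems 4.2 and 5.1 hold, with $q$ the identity and $\mathcal S$ the bounded mean-zero functions. The fields $h_s=P_0[Xs]$ are constant and range over $\mathbb R^3$, and $D\equiv(Z_1,Z_2,Z_3)$. Every binding gradient at $\vartheta$ equals $\vartheta^\top$. Hence $\|h\|_*=\max_j|h_j|$ for constant $h$.

The scaled slacks at $\theta_n$ are $\alpha_n+c_j\beta_n$, where

$$
\alpha_n=\tfrac12\sqrt n\,(1-\|\theta_n\|^2),\qquad\beta_n=\sqrt n\,\varphi(\theta_{n,1}).
$$

At interior limit points, $\alpha_n\to\infty$. At boundary points other than $(0,\pm1)$, $\beta_n\to\infty$ and any limit $\alpha\in[0,\infty]$ can occur. Near $(0,\pm1)$, the norm and the first coordinate can be chosen separately, so any limit $(\alpha,\beta)\in[0,\infty]^2$ can occur. By the intermediate value theorem, each of these limits is reached along the full sequence. The frames therefore converge.

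If $\alpha=\infty$, the polyhedron $C_f(h)$ is $\mathbb R^2$. Otherwise it is the half-plane $\{v:\vartheta^\top v\le\alpha-\max_j(h_j-c_j\beta)\}$, with $0\cdot\infty:=0$. Consequently,

$$
\rho(h,h')=\sup_{\beta\ge0}\Big|\max_j(h_j-c_j\beta)-\max_j(h'_j-c_j\beta)\Big|. \tag{B.7}
$$

*Case $c=2$.* Take $h_{s_0}=(0,2,3)$. For the field $th_{s_0}+h$ and large $t$, the choices $\beta=0$, $3t/2$ and $3t$ select the indices $3$, $2$ and $1$ in (B.7). Thus (B.3) holds with $\nu(h)=\max_j|h_j|$. Lemma B.6 and Theorem 4.2(c) give the claim.

*Case $c=1$.* Take $h_{s_0}=(0,1,0)$. The choices $\beta=0$ and $2t$ select the indices $2$ and $1$. Lemma B.6 gives $\mathcal V(l)\ge\mathbb E\,l(|Z_1|\vee|Z_2|)$.

For the reverse inequality, (B.7) gives $\rho(h+D,h)\le|Z_1|\vee|W|$, where

$$
W:=\max(h_2+Z_2,h_3+Z_3)-\max(h_2,h_3).
$$

Let $a:=|h_2-h_3|$, and let $\Psi$ be the standard normal distribution function. Then $\mathbb P(W\le x)=\Psi(x)\Psi(x+a)$. Hence, for $x\ge0$,

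$$
\mathbb P(|W|\le x)-\mathbb P(|Z_2|\le x)=\Psi(-x)\Psi(x-a)-\Psi(x)\Psi(-x-a)\ge0,
$$

because $\Psi(y-a)/\Psi(y)$ is nondecreasing in $y$ by log-concavity.

The variable $W$ is independent of $Z_1$. Theorem 4.2(a), applied to $\widehat\Theta_I$, and Theorem 5.1(a) therefore give $\mathcal V(l)\le\mathbb E\,l(|Z_1|\vee|Z_2|)$ for bounded $l$. By (B.2), each $\mathcal V_S(l)$ depends on $l$ only through a bounded interval. So the inequality extends to unbounded $l$.

Finally, integration by parts gives

$$
\mathbb E\max_{j\le k}Z_j^2=1+4k(k-1)\int_0^\infty x\,\Psi'(x)^2\,(2\Psi(x)-1)^{k-2}\,dx.
$$

The integral equals $1/(4\pi)$ for $k=2$ and $1/(4\pi\sqrt3)$ for $k=3$. This proves (2). □
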